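# The Size of a Transformed Zig-zag Class

Claude

*Autonomous unpublished manuscript*

**Abstract**

A budgeting problem in which $a$ out of $n$ items must be selected from a class can be transformed to a Multiple-choice Knapsack Problem by listing the undominated sums of $a$ items. We ask how large this list is for the zig-zag classes of Sinha and Zoltners, where random profits and random weights are sorted separately, so that no single item is dominated. The coefficients are taken to be real numbers.

The expected number of extreme points of the list is shown to be exactly $1+nH_n-aH_a-(n-a)H_{n-a}$, where $H_m$ is the $m$th harmonic number. The whole list has size $n^{1+o(1)}a^{3/2}$, in expectation and with high probability, uniformly for $1\le a\le n/2$. Thus a bounded number of selected items gives a list of almost linear size. Selecting half of the items gives $n^{5/2+o(1)}$ entries, against $O(n^2)$ in expectation for an uncorrelated class.

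**Subject Classification:**
Dynamic programming: Bounded Multiple-choice Knapsack Problem, undominated states;
Probability: random walks, $k$-sets.

## 1 Introduction

Let $N_1,\dots,N_k$ be disjoint classes of items with profits $p_{ij}$ and weights $w_{ij}$. In standard form, the *Budgeting Problem with Bounded Multiple-choice Constraints* (BBMC) is

$$\begin{array}{ll}\text{maximize}&\sum_{i=1}^k\sum_{j\in N_i}p_{ij}x_{ij}\\ \text{subject to}&\sum_{i=1}^k\sum_{j\in N_i}w_{ij}x_{ij}\le c,\\ &\sum_{j\in N_i}x_{ij}=a_i,\quad i=1,\dots,k,\\ &x_{ij}\in\{0,1\}.\end{array}\tag{1}$$

Pisinger [12] solves (1) by replacing a class $N_i$ with the class $\overline N_i$ of undominated sums of $a_i$ items. As this step is expensive, his algorithm solves the continuous problem from the extreme points of $\overline N_i$ alone, and transforms only a core of classes.

His longest solution times occur for the *zig-zag* instances, which Sinha and Zoltners [13] designed to make dominance useless when $a_i=1$. It is natural to ask how much of this property survives the transformation. The question concerns one class, so we drop the index $i$.

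**Definition 1** Draw $n$ weights and $n$ profits independently and uniformly from a real interval, and sort them as $w_1<\dots<w_n$ and $p_1<\dots<p_n$. The items $(w_j,p_j)$ form a *zig-zag class*. An *$a$-set* is a set $S$ of $a$ items, with sums $w(S)$ and $p(S)$. Let $U(n,a)$ be the number of *undominated* $a$-sets, i.e. those for which no $a$-set is both lighter and more profitable. Let $V(n,a)$ be the number of *extreme points*, i.e. vertices of the upper convex boundary of the points $(w(S),p(S))$.

Ties have probability zero. Taking complements and reflecting both coordinates shows that $a$ and $n-a$ give the same distributions. We will prove the following.

**Theorem 1** For a zig-zag class and $1\le a\le n-1$,
$$\mathrm E\,V(n,a)=1+nH_n-aH_a-(n-a)H_{n-a}.$$

**Theorem 2** Let $\varepsilon>0$. For a zig-zag class with $n\ge n_0(\varepsilon)$ and every $1\le a\le n/2$,
$$n^{1-\varepsilon}a^{3/2}\le \mathrm E\,U(n,a)\le n^{1+\varepsilon}a^{3/2}.$$
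The same bounds hold for $U(n,a)$ itself with probability tending to one as $n\to\infty$, uniformly in $a$.

For independent uniform weights, Beier, Röglin and Vöcking [3] bound the expected number of undominated solutions by $O(n^2)$, whatever the family of feasible 0-1 vectors. Sorting destroys the independence, and Theorem 2 shows that the bound then fails. Their result for integer variables can be applied to the gaps between the weights, but it is quadratic in $n$ already for $a=1$.

Extreme points correspond to the $k$-sets of discrete geometry. Dey [5] proved the worst-case bound $O(na^{1/3})$, and Bárány and Steiger [1] studied independent random points. For random walks, the case $a=1$ of Theorem 1 goes back to Sparre Andersen and to Baxter [2]; see [9] for convex hulls in higher dimensions. We know of no earlier determination of either quantity for zig-zag classes with general $a$.

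Section 2 proves Theorem 1. Section 3 shows that an undominated set consists of few clusters, each of which is nearly cut off by a line. Sections 4 and 5 derive the upper and lower bounds of Theorem 2.

## 2 Extreme points

Neither $U$ nor $V$ changes under increasing affine maps of the two coordinates. By the usual representation of uniform order statistics we may therefore assume that

$$w_j=X_1+\dots+X_j,\qquad p_j=Y_1+\dots+Y_j,\qquad j=0,\dots,n+1,\tag{2}$$

where the *gaps* $X_j,Y_j$ are independent exponential variables of mean 1. The points $0$ and $n+1$ are not items. When convenient, the walk (2) is continued in both directions.

We use Baxter's theorem [2]: if no two nonempty subset sums of $m$ plane vectors are parallel, then the convex hull of the path formed by the vectors has $2H_m$ sides, on average over the $m!$ orders. Reversing the order exchanges upper and lower sides. For vectors with positive first coordinate, the average number of upper sides is thus $H_m$. This is combined with the sampling method of Clarkson and Shor [4].

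**Proof of Theorem 1** Let $e_a$ be the expected number of pairs of items with exactly $a-1$ items above their line. As $\lambda$ decreases from $\infty$ to $0$, the $a$ items with largest $p_j-\lambda w_j$ change exactly at the slopes of these pairs. Hence $\mathrm E\,V(n,a)=1+e_a$.

Choose $r\ge2$ of the items uniformly at random. The differences between their consecutive indices are exchangeable, so the chosen items again form a path with exchangeable steps. Its upper boundary has $H_{r-1}$ sides in expectation. A pair is such a side precisely when it is chosen and no item above it is chosen. Therefore

$$\sum_{a=1}^{n-1}e_a\binom{n-a-1}{r-2}=\binom nrH_{r-1},\qquad r=2,\dots,n.\tag{3}$$

The system is triangular, so it suffices to verify that $F(a)=nH_n-aH_a-(n-a)H_{n-a}$ solves it.

The function $F$ is symmetric and vanishes at $0$ and $n$. Its second difference at $b$ is $-n/(b(n-b))$. The function $G(b)=\binom br-\frac bn\binom nr$ also vanishes at $0$ and $n$, and has second difference $\binom{b-1}{r-2}$. Summing by parts twice gives

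$$\sum_{b=1}^{n-1}F(b)\binom{b-1}{r-2}=-\sum_{b=1}^{n-1}\frac{nG(b)}{b(n-b)}=\frac nr\sum_{i=1}^{n-1}\frac1i\left[\binom{n-1}{r-1}-\binom{n-1-i}{r-1}\right].$$

By the identity $\sum_{i=1}^m\frac1i\binom{m-i}s=\binom ms(H_m-H_s)$, see [7], this equals $\binom nrH_{r-1}$. □

For example, $n=100$ and $a=20$ give about $50.5$ extreme points. Counting directed pairs instead, the proof applies to every plane walk on $n$ points whose steps are exchangeable and almost surely satisfy Baxter's condition. Such a walk has on average $2F(a)$ subsets of size $a$ that can be cut off by a line.

## 3 Properties of zig-zag classes

From now on $n$ is large and $L=\lceil\ln^2n\rceil$. The notation $\tilde O$ hides fixed powers of $L$. An event has *overwhelming* probability if it fails with probability $n^{-\omega(1)}$.

An *interval* is a set of consecutive indices. The *$\ell$-blocks* are the intervals $\{1,\dots,\ell\},\{\ell+1,\dots,2\ell\},\dots$, the last of which may be shorter. We put $b_j=p_j-w_j$. A *line* is given by $\alpha\in[0,1]$ and $\mu\in\mathbb R$, and the *height* of item $j$ over it is

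$$g_j=\alpha p_j-(1-\alpha)w_j-\mu .$$

The map

$$(w_j,p_j)\mapsto(p_{n+1}-p_{n+1-j},\;w_{n+1}-w_{n+1-j})\tag{4}$$

preserves both the distribution and dominance. It reverses the order of the items and replaces $\alpha$ by $1-\alpha$.

In this and the next section, $r$ denotes a power of $1/2$ in $[1/n,1]$. Let $Y_j^*=\min(Y_{j-1},Y_{j+1})$. We call $j$ *$r$-tight* if $r=1$ or $\max(X_j,Y_j^*)\le2r$. This has probability at most $8r^2$.

**Proposition 1** With overwhelming probability the following hold for all intervals $I\subseteq\{1,\dots,n\}$, all lines and all $r$.

(a) For $0\le i<j\le n+1$, both $w_j-w_i$ and $p_j-p_i$ differ from $j-i$ by at most $\frac L2\sqrt{j-i}$.

(b) At most $L(1+r|I|)$ indices $j\in I$ have $Y_{j+1}\le r$.

(c) For $1\le h\le n$, at most $L^3(1+r^2h\sqrt{|I|})$ of the $r$-tight $j\in I$ have $|g_j|\le h$.

(d) If $L\le\ell\le n$ and at most $\ell$ items of $I$ have $g_j>0$, then the items of $I$ with $g_j\ge-\sqrt\ell$ are covered by $L+1$ intervals of length $2\ell$.

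**Proof** Parts (a) and (b) are Chernoff bounds. Given (a), the other parts are trivial for $|\mu|>4n$. Otherwise round $\alpha$ and $\mu$ to multiples of $n^{-3}$, which changes all heights by $O(n^{-2})$, and round $h$ up to an integer. Only polynomially many cases remain, so we may fix one.

For (c), one of $\alpha$ and $1-\alpha$ is at least $1/2$, so $g_{i+m}-g_i$ has density $O(m^{-1/2})$. Within one residue class modulo 3, count the $r$-tight $j\in I$ with $|g_{j-2}|\le h+3L$. Tightness of $j$ is independent of the walk up to $j-2$ and is known at time $j+1$. Initially, and after each counted index, the conditional expectation of the remaining count is therefore at most some $m_0=O(r^2(h+L)\sqrt{|I|})$. Applying Markov's inequality $L$ times, the count exceeds $L\lceil2m_0\rceil$ with probability at most $2^{-L}$.

For (d), we may by (4) assume $\alpha\ge1/2$, so that $g$ has nonnegative drift. Start a trial of $2\ell$ steps at the first $j\in I$ with $g_j\ge-2\sqrt\ell$, and repeat after each trial. By the Berry–Esseen theorem, the height after $\ell$ steps is at least $3\sqrt\ell$ with probability bounded away from zero. By Kolmogorov's inequality, it then stays above $\sqrt\ell$ for $\ell$ more steps with probability at least $3/4$. This yields $\ell+1$ items above the line.

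With overwhelming probability one of the first $L$ trials succeeds. Under the hypothesis of (d), these trials cannot all be completed inside $I$, and the cover follows. □

A class with these properties is called *regular*. We will use the following consequences of (a) without comment: all gaps are at most $L$; $|b_j-b_i|\le L\sqrt{|j-i|}$; and $w_j-w_i$ is within a factor 2 of $j-i$ when $j-i\ge L^2$. In the rest of this section the class is regular and $1\le a\le n$.

### 3.1 Local continuous problems

**Proposition 2** Let two $a$-sets differ by an exchange of items $i<j$ with $j-i\le\ell$, and let $t$ lie between their weights. There is an $a$-set $T$, agreeing with them outside $[i,j]$, such that $t-L\le w(T)\le t$ and $b(T)$ is within $6L\sqrt\ell$ of the $b$-sums of both.

**Proof** Let the sets be $S$ and $S-i+j$. If $j-i>1$, take a middle index $m$. Insert $S-i+m$ between the two sets if $m\notin S$, and $S-m+j$ if $m\in S$. The three sets have increasing weights, and neighbours differ by an exchange of length at most $\frac23(j-i)$.

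Keep the two which enclose $t$, and repeat until the length is 1. Let $T$ be the lighter final set. The change in $b$ is at most $L\sqrt\ell\sum_{s\ge0}(2/3)^{s/2}\le6L\sqrt\ell$. □

Let $S(t)$ be the most profitable $a$-set of weight at most $t$. The sets $S(t)$ are exactly the undominated sets.

Given $t$ and disjoint intervals $I_1,\dots,I_M$, define the *local problem* as the continuous BBMC with classes $I_i$, cardinalities $|S(t)\cap I_i|$ and total capacity $t$. All other variables are fixed as in $S(t)$. Let $z$ be its value, and let $\lambda\ge0$ and $\mu_i$ be optimal multipliers. With $\alpha=1/(1+\lambda)$, the heights $g_j=\alpha(p_j-\lambda w_j-\mu_i)$ define a *local line* on each $I_i$.

A set $T$ *misplaces* $j\in I_i$ if it contains $j$ although $g_j<0$, or omits $j$ although $g_j>0$. Let $\operatorname{loss}(T)$ be the sum of $|g_j|$ over the misplaced items. By duality, every integer solution $T$ of the local problem satisfies

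$$\alpha\,(z-p(T))=(1-\alpha)(t-w(T))+\operatorname{loss}(T).\tag{5}$$

**Proposition 3** At most $a$ items of $I_i$ lie above its local line. If all $|I_i|\le\ell$, then $\operatorname{loss}(S(t))\le7L\sqrt\ell$.

**Proof** The first claim is complementary slackness. As in [12, Proposition 3], a basic optimal solution is either integral, or has weight $t$ and lies between two sets differing by one exchange inside some $I_i$. In the first case $z=p(S(t))$. In the second, Proposition 2 gives a feasible $T$ with
$$z\le t+b(T)+6L\sqrt\ell\le p(T)+7L\sqrt\ell.$$
Now use $p(S(t))\ge p(T)$ and (5). □

This bound does not depend on the number of intervals, which has the following consequence.

**Proposition 4** Fix $\delta>0$ and let $\ell_0=\max(a,L)$. For large $n$, every undominated $a$-set meets at most $n^\delta$ of the $\ell_0$-blocks.

**Proof** Put $K=\lceil n^\delta\rceil$ and $\ell_i=K^i\ell_0$. Let the set meet $M_i$ of the $\ell_i$-blocks. Then $M_i=1$ as soon as $\ell_i\ge n$, in particular for $i\ge1/\delta$.

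If $\ell_i<n$, form the local problem on the $M_{i+1}$ blocks of the next level. By Proposition 3, at most $7L\sqrt K$ selected items have $g_j<-\sqrt{\ell_i}$. By Proposition 1(d), the others occupy at most $4L$ of the $\ell_i$-blocks in each larger block. Thus $M_i\le4LM_{i+1}+7L\sqrt K$, and $M_0=\tilde O(\sqrt K)\le n^\delta$. □

## 4 An upper bound on the undominated sets

For $2\le j\le n$, a set *rises* at $j$ if it contains $j$ but not $j-1$, and *falls* at $j$ if it contains $j-1$ but not $j$. We first count the rises of one undominated set. Then we show that this count controls the number of undominated sets per unit of weight.

**Proposition 5** Fix $\delta>0$ and let $r\ge a^{-1/2}$. In a regular class, an undominated $a$-set rises at only $\tilde O(n^\delta r\sqrt a)$ indices that are $r$-tight.

**Proof** Form the local problem on the at most $n^\delta$ blocks of Proposition 4. At most $n^\delta$ rises occur at the first index of a block. By Proposition 1(c), each block has $\tilde O(r\sqrt a)$ tight indices with $|g_j|\le L+1/r$.

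At any other tight rise, the items $j-1$ and $j$ are on the same side of the line, with absolute heights above $1/r$. One of them is misplaced. Different rises involve different items, so Proposition 3 allows at most $7Lr\sqrt{\ell_0}$ such rises. □

Order the undominated sets by weight, and let $K_j$ be the number of consecutive pairs in which exactly one set rises at $j$. Two different $a$-sets must differ in $x_j-x_{j-1}$ for some $j$. The map (4) exchanges rises and falls. Hence

$$\mathrm E\,U(n,a)\le1+2\sum_{j=2}^n\mathrm E\,K_j.\tag{6}$$

Let $T_j$ be the measure of those $t\in[0,aw_{n+1}]$ for which $S(t)$ exists and rises at $j$. Let $T_j^*$ be the measure of those $t\in[0,ap_{n+1}]$ for which the lightest $a$-set of profit at least $t$ exists and rises at $j$. The next proposition adapts the threshold argument of [3] to a motion of two neighbouring items.

**Proposition 6** Replace $w_{j-1},w_j$ by $w_{j-1}+\theta,\,w_j-\theta$, where $\theta$ ranges over the closed interval in which $w_0\le\dots\le w_{n+1}$. Almost surely, every $\theta_1$ in this interval satisfies

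$$\int_{\theta<\theta_1}K_j(\theta)\,d\theta\le2\,T_j(\theta_1).\tag{7}$$

The same holds with $T_j^*$ if instead $p_{j-1},p_j$ are replaced by $p_{j-1}-\theta,\,p_j+\theta$.

**Proof** Write $\sigma(S)=x_j-x_{j-1}$. Fix a real $s$ and use the capacity $s-\theta/2$. In terms of the original weights, $S$ is feasible when
$$w(S)-\theta\left(\sigma(S)-\tfrac12\right)\le s.$$
As $\theta$ grows, rising sets can only become feasible, and other sets can only become infeasible. So the statement "the optimal set exists and rises at $j$" changes at most once, and then from false to true.

For all but finitely many $\theta$, the weights of the $a$-sets are distinct. Take such a $\theta<\theta_1$ and a pair counted by $K_j(\theta)$, with heavier member $S'$. Assign to it $s=w(S')-\theta(\sigma(S')-\frac12)$. For this $s$, the optimal set changes between the two members of the pair exactly at $\theta$. Thus $s$ determines $\theta$, and then also $S'$.

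For fixed $S'$ we have $|ds/d\theta|\ge1/2$. The assigned values $s$ therefore have measure at least half the left side of (7). For each of them, the optimal set at $\theta_1$ for the capacity $s-\theta_1/2$ rises at $j$, and this capacity lies in $[0,aw_{n+1}]$. This proves (7).

For the profits, demand profit at least $s+\theta/2$ and use the lighter member of the pair. The argument is otherwise the same. □

**Proof of the upper bound in Theorem 2** The joint density of (2) is $e^{-w_{n+1}-p_{n+1}}$, which is constant along both motions.

If $X_j>r$ somewhere along the first motion, then $X_j\le r$ on a final segment of length $r/2$. If $Y_j^*>r$ somewhere along the second, then $Y_j^*\le r$ on a final segment of length $r$. Averaging (7) over $\theta_1$ in these segments gives

$$\mathrm E\big[K_j;\ j\text{ is $r$-tight},\ \max(X_j,Y_j^*)>r\big]\le\frac4r\,\mathrm E\big[T_j+T_j^*;\ j\text{ is $r$-tight}\big].\tag{8}$$

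Let $r_0$ be the least power of $1/2$ with $r_0\ge a^{-1/2}$, and sum (8) over $j$ and $r\ge r_0$. In a regular class the capacities and profit levels range over a length $O(an)$. By Proposition 5 the sum is therefore $\tilde O(n^{1+\delta}a^{3/2})$. Irregular classes contribute $o(1)$ to the right sides, since $T_j$ and $T_j^*$ have polynomially bounded second moments.

In all cases not yet counted, $Y_j^*\le r_0$. Here we use (7) at the end of the first motion, where $X_j=0$. The change from $(w_{j-1},w_j)$ to their midpoint and $\theta$ has Jacobian 2, so

$$\mathrm E[K_j;\ Y_j^*\le r_0]\le4\,\mathrm E[T_j\mathbf 1\{Y_j^*\le r_0\}\mid X_j=0].$$

A set $S(t)$ that rises at $j$ remains optimal when item $j-1$ is deleted. Item $j$ then gets the index $i=j-1$. The resulting $n-1$ items are distributed as in (2), except that the profit gap below $i$ has density $ye^{-y}$. Given its value $y$, the old gap $Y_{j-1}$ is uniform on $[0,y]$. Writing $\mathrm E'$ for expectation over a zig-zag class of $n-1$ items, we obtain

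$$\sum_j\mathrm E[K_j;\ Y_j^*\le r_0]\le4\,\mathrm E'\int_0^{aw_n}\sum_{i\in S(t)}\big(r_0+Y_i\mathbf 1\{Y_{i+1}\le r_0\}\big)\,dt.$$

By Propositions 4 and 1(b), the inner sum is $\tilde O(n^\delta r_0a)=\tilde O(n^\delta\sqrt a)$ in a regular class. Irregular classes are again negligible. Now (6) gives $\mathrm E\,U=\tilde O(n^{1+\delta}a^{3/2})$ for every $\delta>0$. Markov's inequality gives the bound in probability. □

## 5 A lower bound on the undominated sets

Call $t-w(S(t))$ the *slack* at $t$. For every $s>0$ we have

$$U(n,a)\ge\frac1s\cdot\text{measure}\{t:\text{the slack at $t$ is at most }s\}.\tag{9}$$

Up to small powers of $n$, we will find capacities of total measure $an$ whose slack is at most $a^{-1/2}$.

### 5.1 Filling the knapsack

As in Lueker's analysis of the random knapsack problem [11], we fill the residual capacity using items very close to the line of the continuous solution. That line depends on the items, so all lines are treated simultaneously.

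**Definition 2** Fix $\delta>0$ and put $Q=n^\delta$. Let $Q^{17}\le\ell\le n$, and let $J$ be an interval of at most $Q\ell$ items. A line is *busy* if at least $L^4$ of the $\ell$-blocks contain an item $j\in J$ with $|g_j|\le\sqrt\ell$. We put $\eta=Q^{14}/\sqrt\ell$.

A busy line has two such items at index distance $m\ge(L^4-2)\ell$. In a regular class this forces

$$|2\alpha-1|\le(2\sqrt\ell+L\sqrt m)/m\le1/(2\sqrt\ell).\tag{10}$$

**Proposition 7** With overwhelming probability, the following holds for all such $\ell$ and $J$, all busy lines and all $D\in[0,2Q\ell]$. There are equally large sets $A^+,A^-\subseteq J$, strictly above and strictly below the line respectively, with
$$D-\eta\le w(A^-)-w(A^+)\le D,\qquad\sum_{j\in A^+\cup A^-}|g_j|\le\eta.$$

**Proof** Round the line as in Proposition 1. It suffices to treat fixed $\ell$, $J$ and a fixed rounded line with $|2\alpha-1|\le\ell^{-1/2}$. The items used will have absolute height at least $n^{-1/2}$, so rounding does not change their sides.

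**step 1: many crossings.** Call an odd index $j$ a *crossing* if $|g_{j-1}|\le0.1$ and both $w_{j+1}-w_{j-1}$ and $p_{j+1}-p_{j-1}$ lie in $[3,4]$. Start a trial of $\ell$ steps at the first index of $J$ with $|g_j|\le2\sqrt\ell$, and repeat after each trial.

By Stirling's formula for the gamma density, the height after $m\in[\ell/2,\ell]$ steps has density $\Omega(\ell^{-1/2})$ on $[-0.1,0.1]$. The number of crossings in a trial thus has mean $\Omega(\sqrt\ell)$. By the density bound $O(m^{-1/2})$, its second moment is $O(\ell)$. The Paley–Zygmund inequality gives at least $c_0\sqrt\ell$ crossings with probability at least $c_0$, for an absolute constant $c_0>0$.

A busy line has $L$ complete trials inside $J$. Apart from an event of probability $n^{-\omega(1)}$, some interval of $\ell$ indices in $J$ then contains at least $c_0\sqrt\ell$ crossings. Let $Z$ be the set of crossings in the first such interval. It is determined by the even points of the walk.

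**step 2: pairs at every scale.** Suppose the class is regular and $L^{18}\le s\le\ell$. Cut the interval into pieces of length $s$. All items of a piece meeting $Z$ have $|g_j|\le L\sqrt s$. By Proposition 1(c), there are $O(L^4\sqrt{\ell/s})$ such pieces.

In each piece, greedily pair elements of $Z$ at index distance at least $s/L^{16}$. By Proposition 1(c) again, $O(L^3\sqrt{s/L^{16}})$ elements are left in each piece, and thus $O(\sqrt\ell/L)$ in total. So $Z$ contains $|Z|/4$ disjoint pairs at distances in $[s/L^{16},s]$.

Proposition 1(c) also shows that the first and last thirds of $Z$ are $\Omega(\ell/L^6)$ indices apart. These two properties concern $Z$ only. From now on we condition on even points for which they hold.

**step 3: marking items.** The odd items are now independent, each uniform in the rectangle spanned by its neighbours. For $j\in Z$, the pair $(w_j-w_{j-1},g_j)$ has density at least $1/16$ on $[1,2]\times[-0.1,0.1]$. Put $\eta_0=Q^8/\sqrt\ell=o(1)$.

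Introduce the marks $+$ and $-$, and one mark $s$ for each power of two $s\in[1/\ell,\ell]$. By the density bound, the items can be generated so that each $j\in Z$ independently gets at most one mark, each with probability $\eta_0/Q$, and so that given a mark:

- $w_j-w_{j-1}$ is uniform on $[1,2]$;
- $\eta_0/2\le|g_j|\le\eta_0$, with $g_j<0$ for the mark $-$ and $g_j>0$ otherwise.

With overwhelming probability each mark occurs at least $Q^6$ times in each third of $Z$.

**step 4: switches.** A *switch* consists of two equally large sets of marked items above the line. Its *size* is the difference between their weights. We construct switches from the items with a given mark $s$, by first assigning *cells*.

- If $s<L^{18}$, divide the unit range of the weight of a marked item into equal parts of length $\min(s,1)$. Its cell is the part containing the weight.
- If $s\ge L^{18}$, use the pairs from step 2 in which exactly one item has mark $s$. The cell is the union of the two unit ranges.

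With overwhelming probability there are at least $Q^3$ cells. Given the cells, the marked weights are independent and uniform on them. Each cell has diameter at most $3s$, and a real interval of length $2s/Q$ contains at most half of it.

Divide the cells into groups of $m=4\lceil\log_2n\rceil$. Since $\binom m{m/2}>2mn^2+1$, two different halves of a group have sums of left endpoints within $1/n\le s$ of each other. The corresponding switch has size at most $(3m+1)s\le Qs/2$. Conditioning on all weights but one in which the halves differ shows that its size is at least $s/Q$ with probability at least $1/2$.

The groups are independent. With overwhelming probability we thus get, for every $s$, a family of $\lceil Q^2\rceil$ switches on disjoint groups, with sizes in $[s/Q,Qs/2]$.

**step 5: reaching $D$.** Choose one side of every switch, taking the scales in increasing order. The switches of scale $s$ have total size at least $Qs$, and no switch of scale $2s$ exceeds this. By induction, the possible total weights have gaps at most $Q/\ell$. In the end they span a length at least $Qℓ/2$.

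Every choice uses the same number of items, at most $Q^3$. Put these in $A^+$, and put equally many fixed items with mark $-$ in $A^-$. All resulting values of $w(A^-)-w(A^+)$ lie in $[-2\ell Q^3,2\ell Q^3]$.

Now add an item with mark $+$ from one outer third of $Z$ to $A^+$, and an unused item with mark $-$ from the other outer third to $A^-$. This translates all the values by an amount in $[\ell/Q,2\ell]$, in a direction of our choice. After at most $Q^5$ translations their range contains $D$, so one of them lies in $[D-Q/\ell,D]$. At most $4Q^5$ items are used, and their total absolute height is $O(Q^5\eta_0)\le\eta$. □

**Proposition 8** Let a regular class satisfy Proposition 7. If the local problem for $t$ on the single interval $J$ has a busy line, then the slack at $t$ is at most $4\eta$.

**Proof** By (10), $\alpha=\frac12+o(1)$. Thus $\lambda>0$ and the continuous optimum has weight $t$. Round a basic optimum down to a set $T$, which misplaces nothing. Apply Proposition 7 with $D=t-w(T)$, and replace $A^+$ by $A^-$.

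The new set is feasible, and the right side of (5) is at most $(1-\alpha)\eta+\eta$ for it. The right side is no larger for $S(t)$, which proves the claim. □

### 5.2 Small and large cardinalities

Fix $0<\gamma<1/100$. We show that $U(n,a)\ge n^{1-60\gamma}a^{3/2}$ with probability tending to one, which will complete Theorem 2. We may assume that the class is regular and satisfies Proposition 7 for the two values of $Q$ used below. The least and greatest weights of an $a$-set satisfy $w_{\max}-w_{\min}\ge0.49\,an$.

First let $a\le n^\gamma$. Every set except the heaviest can be improved by moving one item to the next index. Hence the slack is at most $L$ throughout $[w_{\min},w_{\max}]$, and (9) gives the claim.

Next let $a\ge n^{1-\gamma}$. Take $Q=n^{4\gamma}$, $\ell=\lceil n/Q\rceil$ and $J=\{1,\dots,n\}$. Consider the capacities
$$w_{\min}+an/8\le t\le w_{\max}-an/8.$$
Let $x$ be a continuous optimum. Comparing it with the heaviest set, we find $i<j$ with $x_i>0$, $x_j<1$ and $w_j-w_i\ge n/8$. Then $g_i\ge0\ge g_j$, which gives $1-\lambda\le8L/\sqrt n$. In particular $x$ has weight $t$. Comparison with the lightest set similarly gives $\lambda-1\le8L/\sqrt n$.

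Divide this range of $\lambda$ into $\tilde O(\sqrt{n/\ell})$ parts of length $\sqrt\ell/(2n)$. Let $t,t'$ have multipliers in the same part, with optima $x,x'$. If $x_i>x_i'$ and $x_j<x_j'$, then $g_i\ge0\ge g_j$ and $g_i'\le0\le g_j'$. It follows that
$$g_i-g_j\le|\lambda-\lambda'|\,|w_i-w_j|\le\sqrt\ell.$$
So $x$ and $x'$ differ only on items with $|g_j|\le\sqrt\ell$. If the line of $t$ is not busy, then $|t-t'|\le2n\ell L^4$.

The capacities without a busy line therefore have measure $\tilde O(n^2/\sqrt Q)=o(an)$. Those that remain have measure at least $an/5$. Proposition 8 and (9) give
$$U\ge an^{3/2}Q^{-15}\ge n^{1-60\gamma}a^{3/2}.$$

### 5.3 Intermediate cardinalities

Finally let $n^\gamma\le a\le n^{1-\gamma}$. Put $\zeta=\gamma/1000$ and $\kappa=n^\zeta$, so that both $a$ and $n/a$ are at least $\kappa^{1000}$. We will show that, over a long range of capacities, the optimal set gathers near two distant peaks of the walk. Proposition 8 is then applied at one of them.

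**Proposition 9** With probability tending to one, there are indices $u<v$ with $u,\ v-u,\ n-v\ge n/L$, and numbers $\lambda_0=1+\tilde O(n^{-1/2})$ and $\mu_0$, such that the *depths* $d_j=\lambda_0w_j+\mu_0-p_j$ satisfy

$$\sqrt{\rho_j}/\kappa\le d_j\le\tilde O(1+\sqrt{\rho_j}),\qquad\rho_j=\min(|j-u|,|j-v|).\tag{11}$$

**Proof** We use three known facts about a standard Brownian motion $W$.

- Its concave majorant on $[0,\infty)$ is piecewise linear, with vertices accumulating exactly at $0$ and $\infty$. Given the majorant, its difference from $W$ on each piece is a Brownian excursion (Groeneboom [8]).
- An excursion is a three-dimensional Bessel bridge. By the test of Dvoretzky and Erdős [6], it almost surely exceeds $s^{(1+\zeta)/2}$ at all small distances $s$ from either end.
- By the theorem of Komlós, Major and Tusnády [10] and the modulus of continuity of $W$, there is a coupling in which, with probability tending to one, $|b_j-\sqrt{2n}\,W(s)|\le L$ whenever $j\le n$ and $|s-j/n|\le1/n$.

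Take a piece $[s_1,s_2]\subset(0,1)$ of the majorant, and let $f$ be its affine function, with slope $\beta$. Apply the first two facts to this piece and its two neighbours. They give a random $c_1>0$ with
$$f(s)-W(s)\ge c_1\operatorname{dist}(s,\{s_1,s_2\})^{(1+\zeta)/2},\qquad 0\le s\le 1.$$
With probability tending to one, $|\beta|\le L$ and all of $c_1,s_1,s_2-s_1,1-s_2$ exceed $2/L$.

Put $u=\lfloor ns_1\rfloor$, $v=\lfloor ns_2\rfloor$, $\lambda_0=1+\beta\sqrt{2/n}$ and $\mu_0=\sqrt{2n}f(0)+L^3$. By the coupling and Proposition 1(a),
$$d_j=\sqrt{2n}\,(f-W)(j/n)+L^3+O(L^2),$$
and $d_u,d_v=O(L^3)$. The lower bound in (11) follows. The upper bound follows from Proposition 1(a). □

Consider the capacities $t=aw_u+y(w_v-w_u)$ for real $y\in[0,a]$, and write $S=S(t)$. The slack is at most $L$, as in Section 5.2.

**step 1: comparison with other sets.** We claim that every $a$-set $T$ with $D=|w(T)-t|\le an/\kappa$ satisfies

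$$d(S)\le d(T)+\tilde O\big(\sqrt{a+D}+D/\sqrt n\big).\tag{12}$$

A set with weight this close to $t$ has an item of index at least $n/(2L)$, and one of index at most $n-n/(2L)$. Put $h=\lceil\min(2D+L^2,n/(4L))\rceil$. We can then move an item, in either direction, to a free index at distance between $h$ and $h+a$.

Do this until the weight passes $t$, which takes $\tilde O(1+D/n)$ moves, and apply Proposition 2 to the last move. The result $T'$ has weight in $[t-L,t]$, and $d(T')-d(T)$ is bounded by the error term in (12). Since $p=\lambda_0w+a\mu_0-d$ on $a$-sets, optimality gives $d(S)\le d(T')+2L$.

**step 2: almost all of $S$ is near the peaks.** Let $T$ have $\lfloor y\rfloor$ items within $a$ indices of $v$, and the rest within $a$ indices of $u$. Then $D=\tilde O(n+a^2)$, and (12) gives $d(S)=\tilde O(a^{3/2}+\sqrt n)$. By (11), at most $a\kappa^{-450}$ items of $S$ have $\rho_j\ge n/\kappa^3$.

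Now let $a\kappa^3\le h\le n/\kappa^3$, and suppose $m\ge1$ items of $S$ have $h<\rho_j\le2h$. Move each to a free index within distance $a$ of its nearer peak. By (11) the total depth decreases by at least $m\sqrt h/(2\kappa)$, while $D\le7mh$. So (12) gives
$$m\sqrt h/(2\kappa)\le\tilde O\big(\sqrt{mh}+m\sqrt h\,\kappa^{-3/2}\big),$$
that is, $m=\tilde O(\kappa^2)$.

Summing over doubling values of $h$, all but $2a\kappa^{-450}$ items of $S$ have $\rho_j\le a\kappa^3$. Let $J=\{j:|j-v|\le a\kappa^3\}$. Comparing $w(S)$ with $t$ and using $w_v-w_u\ge n/(2L)$, we get

$$\big|\,|S\cap J|-y\,\big|\le a\kappa^{-400}.\tag{13}$$

Let $A$ consist of the $|S\cap J|$ items of least depth in $J$. Replacing $S\cap J$ by $A$ gives $D=\tilde O(a^2\kappa^3)$. Hence, by (12),

$$d(S\cap J)-d(A)\le a^{3/2}\kappa^{-400}.\tag{14}$$

**step 3: a level which splits many blocks.** Put $\ell=\lfloor a\kappa^{-8}\rfloor$ and $\Delta=\sqrt\ell/\kappa$. At least $\kappa^4$ of the $\ell$-blocks lie within distance $a\kappa^{-4}$ of $v$. Their depths are $\tilde O(\sqrt a\,\kappa^{-2})=\tilde O(\kappa^3\Delta)$. So $L^4$ of these blocks have median depths within $\Delta$ of one number $\tau=\tilde O(\sqrt a\,\kappa^{-2})$.

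By Proposition 1(c), only $o(\ell)$ items of a block have $|d_j-\tau|\le\Delta$. Each of the $L^4$ blocks thus has at least $\ell/3$ items of depth below $\tau-\Delta$, and at least $\ell/3$ of depth above $\tau+\Delta$.

Let $A_0=\{j\in J:d_j<\tau\}$. This set does not depend on $t$, and Proposition 1(c) gives $|A_0|=\tilde O(a\kappa^{-1/2})\le a/2$.

**step 4: the local line is busy.** Restrict $y$ to $[\,|A_0|,\,|A_0|+a\kappa^{-15}]$. The corresponding capacities have measure at least $an\kappa^{-16}$.

One of $A$ and $A_0$ contains the other, and by (13) they differ in at most $2a\kappa^{-15}$ items. All depths in $J$ are $\tilde O(\sqrt a\,\kappa^{3/2})$. Together with (14) this gives

$$\sum_{j\in(S\cap J)\triangle A_0}|d_j-\tau|=d(S\cap J)-d(A)+\sum_{j\in A\triangle A_0}|d_j-\tau|=\tilde O(a^{3/2}\kappa^{-13.5})=o(\ell\Delta).$$

Consequently $S$ contains at least $\ell/4$ items, and omits at least $\ell/4$ items, in each of the $L^4$ blocks.

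Consider the local line for $t$ on $J$. If one of these blocks had no item with $|g_j|\le\sqrt\ell$, it would lie entirely on one side of the line. Then $\operatorname{loss}(S)\ge\ell^{3/2}/4>7L\sqrt{|J|}$, contrary to Proposition 3. So the line is busy, where we take $Q=\kappa^{12}$ in Definition 2.

By Proposition 8 the slack is at most $\kappa^{173}/\sqrt a$. Now (9) gives
$$U\ge na^{3/2}\kappa^{-189}\ge n^{1-\gamma}a^{3/2}.$$
This completes the proof of Theorem 2. □

## 6 Conclusion

For a zig-zag class with real coefficients and $a\le n/2$, the transformed class has on average $a\ln(n/a)+O(a)$ extreme points among $n^{1+o(1)}a^{3/2}$ undominated entries. This quantifies what is saved by solving the continuous problem from extreme points only.

The first $h$ items of a zig-zag class again form a zig-zag class, up to scaling. Suppose the transformation processes the items in sorted order and stores all undominated sets of each cardinality up to $a$. By Theorem 2 it then generates $n^{2+o(1)}a^{5/2}$ states in expectation.

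We have not determined the factor $n^{o(1)}$, so Theorem 2 identifies the dependence on $a$ only when $a$ grows as a power of $n$. Integer coefficients in a fixed range $[1,R]$, where the list has at most $aR$ entries, are not covered.
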